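\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\title{Minimax Option Pricing Under Crashes:\\ Black-Scholes up to a Sharp Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
The usual objection to the Black-Scholes valuation is that it ignores crashes. Abernethy, Frongillo and Wibisono recovered this valuation as the limiting value of a game between an investor and Nature, but their game also forbids large price moves. We allow Nature to crash the price by any amount at any time, subject to a bound on the conditional second moment of the log-return, and require only that upward moves be small. We prove that for every nonnegative, nondecreasing, convex Lipschitz payoff, at every volatility and maturity, the minimax price is asymptotically at most $\kappa$ times the Black-Scholes price. The universal constant $\kappa$ is given by a scalar differential equation, and numerically $\kappa\approx1.128$. It is the best possible constant for each volatility and maturity. For arithmetic prices, and for geometric prices at short maturities, we find the exact limiting price of every call and put, with explicit asymptotically optimal strategies for both players.
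\end{abstract}

\section{Introduction}

A European call option with strike $K$ pays $\max(0,S-K)$, where $S$ is the price of an underlying asset at expiration. Black and Scholes \cite{BS} valued such contracts by assuming that the price follows geometric Brownian motion (GBM). A GBM never jumps, whereas real markets sometimes lose a large part of their value before anyone can trade. A seller who hedges a call by holding the asset is exposed to exactly this event.

One response, due to DeMarzo, Kremer and Mansour \cite{DKM}, is to let an adversary, Nature, choose the prices. The option is then valued at the smallest worst-case shortfall that a trading strategy can guarantee. Abernethy, Frongillo and Wibisono \cite{AFW} proved that this minimax price converges to the Black-Scholes price as trading becomes frequent. They impose two constraints on Nature: a bound on conditional variance, and a hard bound $\zeta_n\to0$ on the size of every return. The second constraint makes the martingale central limit theorem available. It also excludes crashes, so their theorem leaves open how wrong Black-Scholes can be when crashes occur.

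We answer this question by deleting the lower half of the hard bound. Nature may spend its variance on crashes of any depth, timed adaptively against the investor. The central limit theorem no longer applies, and GBM is no longer the worst case. Nevertheless, for every nonnegative, nondecreasing, convex Lipschitz payoff we have, in the limit,
\[
\text{Black-Scholes price}\ \le\ \text{minimax price}\ \le\ \kappa\cdot\text{Black-Scholes price},\qquad \kappa\approx1.128,
\]
and $\kappa$ cannot be reduced. The bound is multiplicative, so it remains informative far out of the money, where the price is extremely small.

The constant comes from an exact solution of the game with arithmetic prices. There, every call that is at or out of the money costs \emph{exactly} $\kappa$ times its Gaussian price. Below the strike, Nature diffuses and the investor holds $\kappa$ times the usual hedge. Above the strike, Nature lets the price climb steadily until it crashes to a specific level below the strike.

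Three comments delimit the results.
\begin{enumerate}
\item Monotonicity of the payoff is needed. In the arithmetic game with unit variance, a put that is $z$ standard deviations out of the money costs about $1/(4z)$ for large $z$. The minimax prices thus have a volatility skew. The implied volatility tends to $\infty$ at low strikes, equals $\kappa$ at the money, and tends to $1$ at high strikes.
\item Some bound on upward moves is needed. Without one, every call costs as much as the asset in the limit (Section~\ref{sec:ext}).
\item We measure variance by squared log-returns, as variance swaps do, while \cite{AFW} uses squared simple returns. The two conventions agree asymptotically when all moves are small, but differ on crashes. Corollary~\ref{cor:dvc} treats the second convention.
\end{enumerate}

\subsection*{Previous Work}

Abernethy, Bartlett, Frongillo and Wibisono \cite{ABFW} showed that the Black-Scholes hedge is asymptotically minimax optimal, again when moves in both directions are small. The model of \cite{DKM} permits jumps, but its variance budget holds on every path, which caps the size of a crash. Lam and Liu \cite{LL} confine returns to bounded sets and give an extension with rare jumps. Nutz \cite{Nutz} proves a general superhedging duality for families of models with jumps. To our knowledge, none of this literature gives a sharp comparison with Black-Scholes under unrestricted crashes.

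The closest earlier results are martingale inequalities. Bentkus \cite{Bentkus} showed that, given an upper bound on the increments and bounds on their conditional variances, $\E[((X-k)^+)^2]$ is maximized by a sum of independent two-point variables. Pinelis \cite[Proposition~2.12]{Pinelis} showed that the exponent $2$ in the corresponding Poisson comparison cannot be lowered, which excludes calls. In the Gaussian limit, his Theorem~1.2 turns Bentkus's comparison into a bound for arithmetic calls with the factor $e/2\approx1.359$. That argument identifies neither the value of the game nor the worst case. We find both, and carry the sharp bound over to geometric prices at all maturities.

We borrow several ideas. Bounding a call by a parabola that touches it twice is the method of Scarf \cite{Scarf} and Lo \cite{Lo} for a single period. We apply it to the unknown value function. Hedging with the derivative of a potential is Burkholder's method \cite{Burkholder}, and is used in \cite{ABFW}. Above the strike, Nature's strategy resembles the Az\'ema martingales of \'Emery \cite{Emery}. Martingales with a bounded rate of variation and jumps in \emph{both} directions are analyzed by Sannikov and Zhong \cite{SZ}.

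\section{The Minimax Option Game with Crashes}

\paragraph{Notation.} Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Write $x^+=\max(0,x)$ and
\[
\psi(z)=\E(z+Z)^+=\varphi(z)+z\Phi(z).
\]
We fix a total variance $c>0$, which plays the role of squared volatility times maturity. The interest rate is zero. The letter $C$ denotes constants that depend at most on $c$. Subscripts $t$ and $y$ on functions denote partial derivatives.

\subsection{Problem setting and definitions.}

There are $n$ rounds. Fix a sequence $\zeta_n\to0$ with $\zeta_n\ge\sqrt{c/n}$, and take $n$ large enough that $\zeta_n\le1/2$. The sequences allowed in \cite{AFW} qualify for large $n$. Put $\varepsilon_n=\zeta_n\log(1/\zeta_n)$.

\begin{definition}
A sequence $h_1,\dots,h_n$ of random variables, adapted to a filtration $(\F_m)$, is \emph{admissible} if, almost surely for each $m$,
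\[
\E[h_m^2\mid\F_{m-1}]\le c/n\qquad\text{and}\qquad h_m\le\zeta_n .
\]
\end{definition}

There is no lower bound on $h_m$ and no martingale assumption.

\subsection{The option pricing games.}

The investor commits to positions $\Delta_1,\dots,\Delta_n$, where $\Delta_m$ is a bounded measurable function of $h_1,\dots,h_{m-1}$. Nature then chooses an admissible sequence.

\paragraph{Geometric game.} The price is $S_m=\exp(h_1+\dots+h_m)$, with $S_0=1$, and $\Delta_m$ is the amount of money invested. The minimax price of a payoff $g$ is
\[
V_n(g)=\inf_\Delta\sup_h\ \E\Big[g(S_n)-\sum_{m=1}^n\Delta_m(e^{h_m}-1)\Big].
\]
Let $\Vlo(g)$ and $\Vup(g)$ be its lower and upper limits as $n\to\infty$. The Black-Scholes price is $\beta(g)=\E\,g(e^{\sqrt cZ-c/2})$. We write $g_K(x)=(x-K)^+$ for $K>0$.

\paragraph{Arithmetic game.} The price is $X_m=h_1+\dots+h_m$, and $\Delta_m$ is the number of shares held. The minimax price of the call with strike $k\in\R$ is
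\[
V^{\rm ar}_n(k)=\inf_\Delta\sup_h\ \E\Big[(X_n-k)^+-\sum_{m=1}^n\Delta_mh_m\Big].
\]

In both games the price is monotone, positively homogeneous and subadditive in the payoff, because strategies can be scaled and added. Affine payoffs can be replicated, so put-call parity holds.

\subsection{The constant and the price profile.}

Let $s\colon[0,\infty)\to\R$ solve
\begin{equation}\label{eq:ode}
s'(w)=\sqrt{\big(w^2-2+2e^{-s(w)}\big)^+},\qquad s(0)=0,
\end{equation}
and set
\begin{equation}\label{eq:kappa}
\kappa=\sqrt{\frac\pi2}\ \lim_{w\to\infty}\frac{e^{w^2/2-s(w)}}{w}.
\end{equation}
With $a(w)=\frac\kappa2\varphi(w)e^{s(w)}$, define a family of parabolas and its lower envelope:
\begin{equation}\label{eq:F}
Q_w(z)=\kappa\varphi(w)+\kappa\Phi(-w)z+a(w)(z+w)^2,\qquad F(z)=\min_{w\ge0}Q_w(z).
\end{equation}
Lemma~\ref{lem:profile} shows that these objects are well defined. We prove that $1<\kappa\le\sqrt{\pi/2}$. The decimal value $\kappa\approx1.128$ comes from numerical integration of \eqref{eq:ode}, and no proof uses it.

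\section{The Main Result}

We state two theorems and deduce them from six lemmas. The longer calculations are in the appendices.

\begin{theorem}\label{thm:main}
For every $c>0$ and every nondecreasing convex Lipschitz $g\colon[0,\infty)\to[0,\infty)$,
\[
\beta(g)\le\Vlo(g)\le\Vup(g)\le\kappa\,\beta(g).
\]
For calls, an explicit hedge gives $V_n(g_K)\le\kappa\,\beta(g_K)+CK\varepsilon_n$. The constant is optimal for each fixed $c$:
\[
\lim_{K\to\infty}\frac{\Vlo(g_K)}{\beta(g_K)}=\kappa .
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $k\in\R$,
\[
\big|V_n^{\rm ar}(k)-\sqrt c\,F(-k/\sqrt c)\big|\le C\varepsilon_n .
\]
In particular, $V_n^{\rm ar}(k)\to\kappa\,\E(\sqrt cZ-k)^+$ for every $k\ge0$. In the geometric game with $K=e^{k\sqrt c}$, both $\Vlo(g_K)/\sqrt c$ and $\Vup(g_K)/\sqrt c$ tend to $F(-k)$ as $c\to0$.
\end{theorem}

We do not obtain a formula for the geometric price at a fixed $c$ and $K$.

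The proofs use one potential for each game. In both, $t$ is the remaining variance and $y$ is the position relative to the strike. With $\rho(h)=e^h-1-h$, define
\begin{align*}
U(t,y)&=\sqrt t\,F(y/\sqrt t),\\
u(t,y)&=U(t,y-t/2)+\kappa W(t,y),\qquad W(t,y)=\E\,\rho\big((y-t/2+\sqrt tZ)^+\big).
\end{align*}
By Lemma~\ref{lem:profile} these functions extend continuously to $t=0$, with $U(0,y)=y^+$. The identity $(e^y-1)^+=y^++\rho(y^+)$ and the bounds $\kappa>1$ and $F\le\kappa\psi$ of that lemma give
\begin{equation}\label{eq:sandwich}
u(0,y)\ge(e^y-1)^+,\qquad K\,u(c,-\log K)\le\kappa\,\beta(g_K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a call,
\begin{align*}
V_n(g_K)&\le K\,u(c,-\log K)+CK\varepsilon_n&&\text{by Lemma~\ref{lem:hedge}}\\
&\le\kappa\,\beta(g_K)+CK\varepsilon_n&&\text{by \eqref{eq:sandwich}.}
\end{align*}
For general $g$ and $\eta>0$, there is a maximum $\tilde g$ of finitely many tangent lines of $g$, including the one at $0$, such that $\tilde g(x)\le g(x)\le\tilde g(x)+\eta(1+x)$ for all $x\ge0$. The function $\tilde g$ is a nonnegative combination of $1$, $x$ and finitely many calls. Subadditivity gives
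\[
\Vup(g)\le\kappa\,\beta(\tilde g)+2\eta\le\kappa\,\beta(g)+2\eta ,
\]
and we let $\eta\to0$. The bound $\Vlo(g)\ge\beta(g)$ is in Lemma~\ref{lem:geo}. The last assertion follows from the upper bound and Lemma~\ref{lem:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:hedge} gives $V_n^{\rm ar}(k)\le U(c,-k)+C\varepsilon_n$. Apply Lemma~\ref{lem:nature} with $N=n$, $v=c/n$ and $y=-k$. The resulting increments are admissible, and the investor's gains against them have mean zero. Since $\sqrt{c/n}\,(1+\log n)\le C\varepsilon_n$, this gives the matching lower bound. For $k\ge0$, use $F=\kappa\psi$ on $(-\infty,0]$.

For $K=e^{k\sqrt c}$, Lemma~\ref{lem:geo} with $\tau=c$ and Lemma~\ref{lem:hedge} give
\[
K\sqrt c\,F(-k-\sqrt c)\le\Vlo(g_K)\le\Vup(g_K)\le K\sqrt c\,F(-k-\sqrt c/2)+\kappa K\,W(c,-k\sqrt c).
\]
The last term is $O(c)$ as $c\to0$, because $\rho(x)\le x^2e^x$ for $x\ge0$.
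\end{proof}

The first lemma says that $F$ solves the Bellman equation of the arithmetic game. Put
\[
H(z)=\frac{F(z)-zF'(z)}2,\qquad R(z,h)=\int_0^1(1-\theta)F''(z+\theta h)\,d\theta .
\]
Then $F(z+h)-F(z)-hF'(z)=h^2R(z,h)$. So $R(z,h)$ is what Nature gains per unit of variance from a move of size $h$, while $H(z)=U_t(1,z)$ is the value of that unit.

\begin{lemma}\label{lem:profile}
Equations \eqref{eq:ode}--\eqref{eq:F} determine a constant $\kappa\in(1,\infty)$ and a convex $C^2$ function $F$ with the following properties.
\begin{enumerate}
\item[(a)] $F=\kappa\psi$ on $(-\infty,0]$, and $F(z)-z\sim1/(4z)$ as $z\to\infty$. Also $0<F'<1$ and $z^+\le F(z)\le z^++F(0)$. The function $F''$ is Lipschitz, $(1+z^2)F''(z)$ is bounded, and $H$ is positive and bounded.
\item[(b)] For every $z$,
\[
\max_{h\le0}R(z,h)=H(z).
\]
The maximum is attained at $h=-\ell(z)$, where $\ell(z)=0$ for $z\le0$, and $\ell(z)=z+w$ for $z>0$, with $w$ the unique solution of $s'(w)=z$.
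\item[(c)] $F\le\kappa\psi$ and $F'\le\kappa\Phi$ on $\R$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:profile}. The second lemma turns this into a one-round inequality for each game.

\begin{lemma}\label{lem:potential}
Let either $P=U$ and $r(h)=h$, or $P=u$ and $r(h)=e^h-1$. For $0<t\le c+1$, $y\in\R$ and $h\le1/2$,
\begin{gather}
P(t,y+h)-P(t,y)-r(h)P_y(t,y)\le h^2\Big(P_t(t,y)+\frac{Ch^+}t\Big),\label{eq:step}\\
0\le P_t\le Ct^{-1/2},\qquad|P_{tt}|\le Ct^{-3/2}.\label{eq:time}
\end{gather}
\end{lemma}

Inequality \eqref{eq:step} has no error term for downward moves, however large. In the geometric case, the function $U(t,y-t/2)$ alone incurs a deficit proportional to $F'$, while $\kappa W$ has a surplus proportional to $\kappa\Phi$. Lemma~\ref{lem:profile}(c) says that the surplus covers the deficit, and this is why one constant works at all maturities. The details are in Appendix~\ref{app:potential}.

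The third lemma constructs the hedge.

\begin{lemma}\label{lem:hedge}
We have $V_n^{\rm ar}(k)\le U(c,-k)+C\varepsilon_n$ and $V_n(g_K)\le K\,u(c,-\log K)+CK\varepsilon_n$.
\end{lemma}

\begin{proof}
Write $v=c/n$, $\zeta=\zeta_n$ and $t_m=\zeta^2+(n-m)v$. Let $Y_m=X_m-k$ in the arithmetic game and $Y_m=\log(S_m/K)$ in the geometric game. Let $P$ and $r$ be as in Lemma~\ref{lem:potential}, and put $\delta_m=P_y(t_m,Y_{m-1})$. This is bounded, since $Y_{m-1}\le Y_0+n\zeta$. By \eqref{eq:step}, admissibility and $P_t\ge0$,
\begin{align*}
\E\big[P(t_m,Y_m)-\delta_mr(h_m)\mid\F_{m-1}\big]
&\le P(t_m,Y_{m-1})+vP_t(t_m,Y_{m-1})+Cv\zeta/t_m\\
&\le P(t_{m-1},Y_{m-1})+Cv\zeta/t_m .
\end{align*}
The second line uses \eqref{eq:time} and $v/\sqrt{t_m}\le\zeta$. Now sum over $m$. We have $\sum_mv/t_m\le1+\log(1+c/\zeta^2)$, and \eqref{eq:time} gives $P(t_n,\cdot)\ge P(0,\cdot)$ and $P(t_0,\cdot)\le P(c,\cdot)+C\zeta^2$. Hence
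\[
\E\Big[P(0,Y_n)-\sum_m\delta_mr(h_m)\Big]\le P(c,Y_0)+C\varepsilon_n .
\]
Take $\Delta_m=\delta_m$ in the arithmetic game. In the geometric game take $\Delta_m=K\delta_m$ and use \eqref{eq:sandwich}.
\end{proof}

Explicitly, with $t=t_m$, $S=S_{m-1}$ and $d=(\log(S/K)-t/2)/\sqrt t$, the geometric hedge is
\[
\Delta_m=\kappa\,S\,\Phi(d+\sqrt t)-K\big(\kappa\Phi(d)-F'(d)\big).
\]
It always holds between $0$ and $\kappa$ shares. When $d\le0$ it is $\kappa$ times the Black-Scholes hedge.

The fourth lemma constructs Nature's strategy.

\begin{lemma}\label{lem:nature}
Let $0<v\le1$, $N\ge1$, $Nv\le c$ and $y\in\R$. There is a finitely valued martingale $M_0=y,M_1,\dots,M_N$ whose increments are at most $\sqrt v$ and have conditional variance $v$, and for which
\[
\E M_N^+\ge U(Nv,y)-C\sqrt v\,(1+\log N).
\]
\end{lemma}

\begin{proof}
Let $t_m=(N-m+1)v$. In round $m$ put $t=t_m$, $z=M_{m-1}/\sqrt t$ and $L=\max(\sqrt v,\sqrt t\,\ell(z))$. Let
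\[
M_m-M_{m-1}=\begin{cases}-L&\text{with probability }p=v/(L^2+v),\\ v/L&\text{with probability }1-p.\end{cases}
\]
This increment has mean $0$ and variance $v$, and $v/L\le\sqrt v$. Since $pL^2=v(1-p)$ and $(1-p)v^2/L^2=vp$,
\[
\E[U(t,M_m)\mid\F_{m-1}]-U(t,M_{m-1})=\frac v{\sqrt t}\Big[(1-p)R\Big(z,-\frac L{\sqrt t}\Big)+pR\Big(z,\frac v{L\sqrt t}\Big)\Big].
\]
The function $R$ is Lipschitz in its second argument, uniformly in $z$. Moreover $p(L+v/L)=v/L\le\sqrt v$ and $|L-\sqrt t\,\ell(z)|\le\sqrt v$. So the bracket is within $C\sqrt{v/t}$ of $R(z,-\ell(z))=H(z)$. Using $U_t=H(z)/\sqrt t$, \eqref{eq:time} and $t\ge v$, we get
\[
\E[U(t_m,M_m)\mid\F_{m-1}]\ge U(t_{m-1},M_{m-1})-Cv^{3/2}/t_m .
\]
Sum over $m$, and use $U(t_0,y)\ge U(Nv,y)$ and $U(v,M_N)\le M_N^++F(0)\sqrt v$.
\end{proof}

For $y=0$ and $Nv=c$ we have $\E M_N^+=\frac12\E|M_N|\le\sqrt c/2$. Letting $N\to\infty$ gives $F(0)\le1/2$, that is, $\kappa\le\sqrt{\pi/2}$.

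The fifth lemma moves this strategy to the geometric game. Nature flips coins until only variance $\tau$ remains, and then begins to use crashes.

\begin{lemma}\label{lem:geo}
For continuous $g\ge0$ we have $\Vlo(g)\ge\beta(g)$. For $0<\tau\le c$,
\[
\Vlo(g_K)\ge K\,\E\,U(\tau,Y),\qquad\text{where }Y\sim\mathcal N\Big(-\log K-\frac{c+\tau}2,\ c-\tau\Big).
\]
\end{lemma}

\begin{proof}
Put $v=c/n-(c/n)^2$. Let $\xi_m\le\sqrt v$ be any finitely valued martingale differences with conditional variance $v$, and set
\[
b_m=\log\E[e^{\xi_m}\mid\F_{m-1}],\qquad h_m=\xi_m-b_m .
\]
Jensen's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$ give $0\le b_m\le v$. Thus $h_m\le\zeta_n$ and $\E[h_m^2\mid\F_{m-1}]=v+b_m^2\le c/n$. The sequence is admissible and $S$ is a martingale, so $V_n(g)\ge\E\,g(S_n)$.

If the $\xi_m$ are independent fair signs times $\sqrt v$, then $b_m=v/2+O(v^2)$ and $\log S_n$ converges in law to $\sqrt cZ-c/2$. Fatou's lemma gives the first claim.

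For the second, let $N=\lfloor\tau n/c\rfloor$ and use coin flips for $n-N$ rounds. Afterwards use the increments of the martingale of Lemma~\ref{lem:nature}, started at $M_0=\log(S_{n-N}/K)-\tau$. The last $N$ terms $b_m$ sum to at most $\tau$. Hence $\log(S_n/K)\ge M_N$, and so $(S_n-K)^+\ge KM_N^+$. It follows that
\[
V_n(g_K)\ge K\,\E\,U(Nv,M_0)-o(1).
\]
Now $M_0$ converges in law to $Y$, and $U(Nv,\cdot)\to U(\tau,\cdot)$ uniformly by \eqref{eq:time}. Apply Fatou's lemma again.
\end{proof}

The last lemma shows that for a distant strike, a short final period of crashes already earns the whole factor $\kappa$. It is proved in Appendix~\ref{app:sharp}.

\begin{lemma}\label{lem:sharp}
For every $c>0$, $\ \liminf_{K\to\infty}\Vlo(g_K)/\beta(g_K)\ge\kappa$.
\end{lemma}

\section{Extensions}\label{sec:ext}

In this section $g$ is as in Theorem~\ref{thm:main}.

\paragraph{Continuous time.} The same potential gives an exact inequality, in which the volatility may be random and only the total variance is bounded.

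\begin{corollary}
Let $(S_\theta)_{0\le\theta\le1}$ be a strictly positive local martingale with $S_0=1$ and no upward jumps. Suppose that the quadratic variation $[\log S]$ has a continuous compensator $\Lambda$ with $\Lambda_1\le c$. Then $\E\,g(S_1)\le\kappa\,\beta(g)$.
\end{corollary}

\begin{proof}
Let $Y=\log(S/K)$ and $\eta>0$. Apply It\^o's formula to $u(\eta+c-\Lambda,Y)$, regarded as a function of $\Lambda$ and $S$. Inequality \eqref{eq:step} bounds the jump terms, and its limit as $h\uparrow0$, namely $\frac12(u_{yy}-u_y)\le u_t$, bounds the continuous term. Hence
\[
0\le(S/K-1)^+\le u(\eta+c-\Lambda,Y)\le u(\eta+c,Y_0)+\int u_y\frac{dS}{S_-}+\int u_t\,d([Y]-\Lambda),
\]
with the integrands evaluated at left limits. The right side is a nonnegative local martingale, hence a supermartingale. Letting $\eta\to0$ and using \eqref{eq:sandwich} proves the claim for calls. A general $g$ is a nonnegative mixture of $1$, $x$ and calls, and $\E S_1\le1$.
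\end{proof}

\paragraph{Systemic crashes.} Suppose there are several assets, all tradable, and the log-returns of asset $i$ are admissible with variance $c_i$. Nature chooses their dependence and may crash them together. Consider the index call $(\sum_i\lambda_iS^i_n-K)^+$ with $\lambda_i>0$. Let $G_i(z)=e^{\sqrt{c_i}z-c_i/2}$, and let $\beta^*=\E(\sum_i\lambda_iG_i(Z)-K)^+$ be the Black-Scholes price under perfect correlation.

\begin{corollary}
The lower and upper limits of the minimax price of the index call lie in $[\beta^*,\kappa\beta^*]$, whatever the number of assets.
\end{corollary}

\begin{proof}
We use the standard comonotone decomposition (see \cite{HLW}). Choose $z$ with $\sum_i\lambda_iG_i(z)=K$. The payoff is at most $\sum_i\lambda_i(S_n^i-G_i(z))^+$, and the Black-Scholes price of this portfolio is $\beta^*$. Hedge each call by Lemma~\ref{lem:hedge}. For the lower bound, drive all assets by the same coin flips in Lemma~\ref{lem:geo}.
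\end{proof}

\paragraph{Simple returns.} Let $T_m=e^{h_m}-1$. Replace our variance constraint by that of \cite{AFW}, namely $\E[T_m^2\mid\F_{m-1}]\le e^{c/n}-1$, and keep $h_m\le\zeta_n$. Denote the resulting lower and upper limits by $\Vlo'$ and $\Vup'$.

\begin{corollary}\label{cor:dvc}
We have $\Vup'(g)\le\kappa\,\E\,g(e^{\sqrt cZ})$, which is $\kappa$ times the Black-Scholes price at the initial price $e^{c/2}$. For $K=e^{k\sqrt c}$ with $k\ge0$, the ratios of $\Vlo'(g_K)$ and $\Vup'(g_K)$ to $\beta(g_K)$ tend to $\kappa$ as $c\to0$. However, $\sup_K\Vlo'(g_K)/\beta(g_K)\to\infty$ as $c\to\infty$.
\end{corollary}

\begin{proof}
Fix $c'\in(c,4c)$. For large $n$, the sequence $(T_m)$ is admissible in the arithmetic game with parameters $c'$ and $2\zeta_n$. Put $X_m=T_1+\dots+T_m$ and $\gamma(x)=g(e^x)$, so that $g(S_n)\le\gamma(X_n)$. For $\eta>0$, a maximum $\tilde\gamma$ of the constant $g(0)$ and finitely many tangent lines of $\gamma$ satisfies $\tilde\gamma\le\gamma\le\tilde\gamma+\eta(1+e^{2x})$. By Theorem~\ref{thm:exact} and $F\le\kappa\psi$, the upper limit of the price of $\tilde\gamma$ is at most $\kappa\,\E\,\gamma(\sqrt{c'}Z)$. Since $e^{2T}\le1+2T+4T^2$ for $T\le1/2$, the positions $2(1+4c'/n)^{n-m}e^{2X_{m-1}}$ show that the price of $e^{2x}$ is at most $e^{4c'}$. Let $\eta\to0$ and $c'\downarrow c$.

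Next, $T_m^2\le e^{2\zeta_n}h_m^2$. So for large $n$ Nature may use any sequence that is admissible for a variance $c''<c$. Lemma~\ref{lem:geo} with $\tau=c''\uparrow c$ gives $\Vlo'(g_K)\ge K\sqrt c\,F(-k-\sqrt c)$. As $c\to0$, this bound, the upper bound and $\kappa\,\beta(g_K)$ are all asymptotic to $\kappa\sqrt c\,\psi(-k)$.

Finally, let the $T_m$ be independent with mean zero and values $-\theta$ and $c/(n\theta)$, where $0<\theta<1$. The event of no crash has probability tending to $e^{-c/\theta^2}$, and on it $S_n\to e^{c/\theta}$. Letting $\theta\to1$ gives $\Vlo'(g_K)\ge1-Ke^{-c}$. For $K=e^{3c/4}$ this tends to $1$, while $\beta(g_K)\le\Phi(-\sqrt c/4)\to0$.
\end{proof}

\paragraph{Upward jumps.} Suppose the bound $h_m\le\zeta_n$ is dropped from the geometric game. Fix $\lambda>0$ and $J>1$. Let the $e^{h_m}$ be independent, equal to $J$ with probability $p=\lambda/(Jn)$ and to $(1-pJ)/(1-p)$ otherwise. Then $S$ is a martingale, and $n\E h_m^2\to\lambda(\log J)^2/J$, which is less than $c$ for large $J$. Also
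\[
\limsup_{n\to\infty}\E\min(S_n,K)\le e^{-\lambda(1-1/J)}+K\lambda/J .
\]
Letting $J\to\infty$ and then $\lambda\to\infty$ shows that the price of every call tends to $1$, the price of the asset.

\appendix

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

\paragraph{The differential equation.} The right side of \eqref{eq:ode} is continuous, and nonincreasing in $s$. A solution therefore exists by Peano's theorem and is unique for $w\ge0$. It is global because $0\le s'\le w$. Write
\[
x=x(w)=s'(w),\qquad D=D(w)=2e^{-s(w)},\qquad\text{so that } D'=-xD .
\]
The $C^1$ function $q=w^2-2+D$ vanishes at $0$. Suppose $q(w_1)\le0$ for some $w_1>0$. Then $q$ attains its minimum over $[0,w_1]$ at some $w>0$, where $q\le0$ and $q'\le0$. But $x=0$ there, so $q'=2w-xD>0$, a contradiction. Thus $x$ is positive and smooth on $(0,\infty)$, and
\begin{equation}\label{eq:xw}
w^2-x^2=2-D\in(0,2),\qquad 2xx'=2w-xD=(w-x)\big(2+x(w+x)\big)>0 .
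\end{equation}
In particular $0<w-x\le\min(\sqrt2,2/w)$, and $x$ is an increasing bijection of $[0,\infty)$.

It follows that $s(w)=w^2/2-O(\log w)$, so $D$ decays faster than any power of $w$. Hence
\[
w-x=\frac{2-D}{w+x}=\frac1w+O(w^{-3}).
\]
Integrating shows that $w^2/2-s(w)-\log w$ converges. So the limit in \eqref{eq:kappa} exists, and is positive and finite.

We will need the inverse of $x(\cdot)$ to be Lipschitz. By \eqref{eq:xw},
\[
x'=\Big(\frac wx-1\Big)+\frac{w^2-x^2}2 .
\]
For $w\ge1$ this is at least $1-D(1)/2>0$. For $0<w\le1$, at any point where $x\ge3w/4$ we have $x'\le1/3+7/32<3/4$. Since $x(0)=0$, this forces $x\le3w/4$ on $[0,1]$, and then $x'\ge1/3$ on $(0,1]$. So $x'$ is bounded away from zero, as required.

\paragraph{The envelope.} The function $a=\kappa\varphi(w)/D$ satisfies
\[
a'=-(w-x)a,\qquad a(0)=\kappa\varphi(0)/2,\qquad\lim_{w\to\infty}w\,a(w)=1/4,
\]
where the last equation restates \eqref{eq:kappa}. Using $\kappa\varphi(w)=aD$ and \eqref{eq:xw}, we obtain the key identity
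\begin{align}
\partial_wQ_w(z)&=(z+w)\big[(2-D)a-(w-x)a\,(z+w)\big]\notag\\
&=a\,(w-x)\,(z+w)\,(x-z).\label{eq:env}
\end{align}
The intervals $[-w,x(w)]$ increase from $\{0\}$ to $\R$. By \eqref{eq:env}, $Q_w(z)$ decreases in $w$ until the interval reaches $z$, and increases afterwards. Therefore
\begin{equation}\label{eq:touch}
F\le Q_w\text{ on }\R,\qquad F(-w)=Q_w(-w)=\kappa\psi(-w),\qquad F(x(w))=Q_w(x(w)).
\end{equation}
The derivative \eqref{eq:env} vanishes at $z=x(w)$. So for $w>0$ and $x=x(w)$,
\begin{gather}
F'(x)=Q_w'(x)=\kappa\Phi(-w)+2a(x+w),\label{eq:F1}\\
2H(x)=F(x)-xF'(x)=aD+a(w^2-x^2)=2a .\label{eq:H}
\end{gather}
Differentiating \eqref{eq:H} in $w$ gives $-xx'F''(x)=2a'$. By \eqref{eq:xw},
\begin{equation}\label{eq:F2}
F''(x)=\frac{4a}{2+x(w+x)}\in(0,2a).
\end{equation}

\paragraph{Part (a).} As $w\downarrow0$, the values of $F,F',F''$ at $x(w)$ tend to $\kappa\varphi(0)$, $\kappa/2$ and $\kappa\varphi(0)$. These match the values for $\kappa\psi$ at $0$, so $F$ is $C^2$, with $F''>0$.

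By \eqref{eq:F2}, $F''(x)=O(x^{-3})$ as $x\to\infty$. Regard $w$ as a Lipschitz function of $x$. The numerator of \eqref{eq:F2} and its derivative are then bounded, while the denominator is at least $2+x^2$ and has derivative $O(1+x)$. Since $F''=\kappa\varphi$ on $(-\infty,0]$, it follows that $F''$ is Lipschitz on $\R$ and that $(1+z^2)F''(z)$ is bounded. The function $H$ equals $\kappa\varphi/2$ on $(-\infty,0]$ and $a(w)$ at $x(w)$, so it is positive and bounded.

Since $wa\to1/4$, equation \eqref{eq:F1} gives $F'(\infty)=1$. Hence $0<F'<1$ and $F(z)/z\to1$. From $(F(z)/z)'=-2H(z)/z^2$ and $H(z)\sim1/(4z)$ we get, for $z>0$,
\[
0<F(z)-z=z\int_z^\infty\frac{2H(\xi)}{\xi^2}\,d\xi\sim\frac1{4z}\qquad(z\to\infty).
\]
The bound $F(z)\le z^++F(0)$ follows from $0<F'<1$.

\paragraph{Part (b).} Let $z\le0$. Since $F''=\kappa\varphi$ increases on $(-\infty,0]$, we have $R(z,h)\le R(z,0)=H(z)$ for $h\le0$. Now let $z=x(w)>0$. By \eqref{eq:touch}--\eqref{eq:H},
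\[
F(z+h)\le Q_w(z+h)=F(z)+hF'(z)+H(z)h^2
\]
for all $h$, with equality when $z+h=-w$. This proves (b), the case $h=0$ following by continuity.

\paragraph{Part (c).} Both bounds are equalities on $(-\infty,0]$. For $z>0$, the equation $\psi''+z\psi'=\psi$ together with \eqref{eq:H} and \eqref{eq:F2} gives
\[
\Big(e^{z^2/2}(F'\psi-F\psi')\Big)'=e^{z^2/2}\,\psi\,(F''-2H)<0 .
\]
The function being differentiated vanishes at $0$, so $F'\psi<F\psi'$ on $(0,\infty)$. Thus $F/\psi$ decreases strictly from $\kappa$ to its limit $1$. This proves $\kappa>1$ and $F\le\kappa\psi$, and then $F'\le F\psi'/\psi\le\kappa\Phi$. \qed

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\paragraph{The arithmetic potential.} With $z=y/\sqrt t$,
\[
U_t=\frac{H(z)}{\sqrt t},\qquad U_{tt}=-\frac{H(z)+zH'(z)}{2t^{3/2}},\qquad H'(z)=-\frac{zF''(z)}2 .
\]
So \eqref{eq:time} follows from Lemma~\ref{lem:profile}(a). The left side of \eqref{eq:step} equals $h^2R(z,h/\sqrt t)/\sqrt t$. For $h\le0$, apply Lemma~\ref{lem:profile}(b). For $h>0$, use $R(z,h/\sqrt t)\le R(z,0)+Ch/\sqrt t$ and $R(z,0)\le H(z)$.

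\paragraph{Derivatives of the geometric potential.} Let $d=(y-t/2)/\sqrt t$. The $C^1$ function $\omega(x)=\rho(x^+)$ has a locally Lipschitz derivative and satisfies $\omega''-\omega'=\mathbf 1\{x>0\}$ for $x\ne0$. Therefore
\[
2W_t=W_{yy}-W_y=\Phi(d).
\]
Writing $\Gamma=u_{yy}-u_y$, we find
\[
u_t=\frac{H(d)}{\sqrt t}+\frac{\kappa\Phi(d)-F'(d)}2,\qquad
\Gamma=\frac{F''(d)}{\sqrt t}+\kappa\Phi(d)-F'(d).
\]
Lemma~\ref{lem:profile} gives $0\le F''\le2H$ and $F'\le\kappa\Phi$. So $0\le\Gamma\le2u_t\le Ct^{-1/2}$ for $t\le c+1$, and $\Gamma$ is Lipschitz in $y$ with constant $C/t$. Also
\[
|\partial_td|=\Big|\frac d{2t}+\frac1{2\sqrt t}\Big|\le\frac{C(1+|d|)}t,
\]
and the products of $1+|d|$ with $H'(d)$, $\varphi(d)$ and $F''(d)$ are bounded. Hence $|u_{tt}|\le Ct^{-3/2}$, which completes \eqref{eq:time}.

\paragraph{A Taylor formula.} For a $C^2$ function $f$ of $y$, integration by parts gives
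\begin{equation}\label{eq:taylor}
\D f:=f(y+h)-f(y)-(e^h-1)f'(y)=\int_y^{y+h}\big(e^{y+h-\xi}-1\big)(f''-f')(\xi)\,d\xi .
\end{equation}
For either sign of $h$, the right side integrates $f''-f'$ against a positive measure of mass $\rho(h)$, supported between $y$ and $y+h$.

\paragraph{Downward moves.} Let $h\le0$, so that $\rho(h)\le h^2/2$. Put $\tilde U(t,y)=U(t,y-t/2)$. The arithmetic case gives
\[
\D\tilde U\le h^2\frac{H(d)}{\sqrt t}-\rho(h)F'(d)=h^2\tilde U_t+\Big(\frac{h^2}2-\rho(h)\Big)F'(d).
\]
Since $W_{yy}-W_y=\Phi(d)$ increases with $y$, formula \eqref{eq:taylor} gives
\[
\D W\le\rho(h)\Phi(d)=h^2W_t-\Big(\frac{h^2}2-\rho(h)\Big)\Phi(d).
\]
Adding $\kappa$ times the second inequality to the first, and using Lemma~\ref{lem:profile}(c), we get
\[
\D u\le h^2u_t-\Big(\frac{h^2}2-\rho(h)\Big)\big(\kappa\Phi(d)-F'(d)\big)\le h^2u_t .
\]

\paragraph{Upward moves.} For $0<h\le1/2$ we have $\rho(h)\le h^2(1+h)/2$. By \eqref{eq:taylor} and the bounds on $\Gamma$,
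\[
\D u\le\rho(h)\Big(\Gamma(t,y)+\frac{Ch}t\Big)\le h^2\Big(u_t+\frac{Ch}t\Big),
\]
with a larger $C$ in the last expression. This proves \eqref{eq:step}. \qed

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

Let $k=\log K\to\infty$, and put
\[
\tau=k^{-3/2},\qquad\mu_0=k+c/2,\qquad\mu=\mu_0+\tau/2 .
\]
Then $\mu\tau\to0$ and $\mu\sqrt\tau\to\infty$. Let $Y\sim\mathcal N(-\mu,c-\tau)$ be independent of $Z$, and set $T=Y+\sqrt\tau Z\sim\mathcal N(-\mu,c)$. We have $U\ge0$ everywhere, and $U(\tau,y)=\kappa\,\E(y+\sqrt\tau Z)^+$ for $y\le0$. So Lemma~\ref{lem:geo} gives
\[
\Vlo(g_K)\ge\kappa K\,\E\big[T^+\mathbf 1\{Y\le0\}\big].
\]
Write $p(\mu)=(2\pi c)^{-1/2}e^{-\mu^2/(2c)}$. Substituting $T=c\xi/\mu$, we obtain
\[
\E\big[T^+\mathbf 1\{Y\le0\}\big]=p(\mu)\frac{c^2}{\mu^2}\int_0^\infty\xi\,e^{-\xi-c\xi^2/(2\mu^2)}\ \P\big(Y\le0\mid T=c\xi/\mu\big)\,d\xi .
\]
Given $T=c\xi/\mu$, the variable $Y/\sqrt\tau$ is normal, with variance at most $1$ and mean at most
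\[
\frac{c\xi}{\mu\sqrt\tau}-\frac{\mu\sqrt\tau}c .
\]
For each fixed $\xi$ this tends to $-\infty$. By dominated convergence, the integral tends to $1$.

On the other hand,
\[
\frac{\beta(g_K)}K\le p(\mu_0)\int_0^\infty(e^\xi-1)e^{-\mu_0\xi/c}\,d\xi=p(\mu_0)\,\frac{c^2}{\mu_0(\mu_0-c)} .
\]
Since $\mu\tau\to0$, we have $p(\mu)/p(\mu_0)\to1$. Dividing the two estimates proves the lemma. \qed

\end{document}
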